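# A Short Proof of Optimal Group Privacy for DP-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Tight *group privacy* accounting for differentially private stochastic gradient descent (DP-SGD) rests on one theorem: for groups of size $k$, each step is dominated by the pair $\mathcal N(0,\sigma^2)$ and $\mathcal N(B(k,p),\sigma^2)$. Existing proofs analyze a divergence between a Gaussian and a mixture of Gaussians. We give a simpler proof that never examines the likelihood ratio of a mixture. We replace an arbitrary test by a threshold test with the same false positive rate, apply the Neyman–Pearson inequality for two Gaussians, and average. The argument is self-contained and covers all parameters. It also gives the bound for many steps, and the known extension in which some examples are inserted while others are removed.

## 1 Introduction

DP-SGD [1] trains a model by repeatedly sampling a batch, summing its clipped gradients, and adding Gaussian noise. Its group privacy measures how much the output can reveal about $k$ examples taken together. This is the relevant quantity when one user owns several examples, when an example is duplicated, or when an attacker plants several points in the training set.

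Mahloujifar, Sablayrolles, Cormode and Jha [9] determined this quantity exactly, when all steps are released, by identifying the worst pair of output distributions. Ganesh [7] obtained the same pair from the mixture-of-Gaussians analysis of Choquette-Choo et al. [4], and Charles et al. [3] used it for user-level training. Schuchardt et al. [11] proved a more general statement through conditional couplings and a constrained optimization over mixtures. The answer is the natural one: the worst group consists of $k$ identical unit gradients. The proofs, however, all study how a divergence involving a mixture changes when the components move. Can that study be avoided?

**Our contributions:** We show that it can. The shortest earlier proofs we know [4, 7, 9] fix the privacy parameter $e^\epsilon$, and must then divide it among the mixture components in exactly the right way. We fix a test instead. Its false positive rate does not depend on which group members are sampled, so nothing has to be divided, and its true positive rate is an average over the components. The main theorem of [9] then follows from one classical inequality about two Gaussians, whose short proof we include. Both the theorem and that inequality are known. Our contribution is the direct route from the inequality to the theorem.

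## 2 Preliminaries

We begin with the definitions used in [9]. We identify a random variable with its distribution, and all sets and functions are measurable.

**Definition 2.1 (Group privacy)** *Two finite datasets are $k$-neighboring if one is obtained from the other by adding at most $k$ examples. A mechanism $M$ is $(\epsilon,\delta,k)$-DP if $\Pr[M(D)\in S]\le e^\epsilon\Pr[M(D')\in S]+\delta$ for all $k$-neighboring $D,D'$ and all sets $S$.*

**DP-SGD.** Fix a sampling rate $p\in[0,1]$ and a noise level $\sigma>0$. Let $g(x)\in\mathbb R^d$ be the gradient of example $x$ at the current model, clipped so that its Euclidean norm satisfies $\|g(x)\|\le1$. One step puts each example of $D$ into a batch $A$ independently with probability $p$, and releases
$$M(D)=\sum_{x\in A}g(x)+Z,\qquad Z\sim\mathcal N(0,\sigma^2I_d).$$
Dividing this output by a public constant and updating the model are post-processing. A run of $T$ steps uses fresh randomness at each step, and $g$ may depend on the earlier outputs. We call the list of all $T$ outputs the *transcript*.

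**Definition 2.2 (Weighted total variation distance)** *For $a>0$ and distributions $P,Q$ with densities $\mu,\nu$, let*
$$\mathbf{TV}_a(P,Q)=\int|\mu(x)-a\nu(x)|\,dx.$$

**Definition 2.3 ($k$-dominating pair)** *A mechanism $M$ is $k$-dominated by $(X,Y)$ if*
$$\mathbf{TV}_a(M(D),M(D'))\le\mathbf{TV}_a(X,Y)$$
*for all $a>0$ and all $D\subseteq D'$ with $|D'\setminus D|\le k$.*

A *test* is a function $\phi$ with values in $[0,1]$. For a pair $(P,Q)$, its false positive rate is $\mathbb E\phi(P)$ and its true positive rate is $\mathbb E\phi(Q)$. The following standard identity expresses $\mathbf{TV}_a$ through these rates.

**Proposition 2.1:** For all $a>0$,
$$\mathbf{TV}_a(P,Q)=1-a+2\max_{\phi}\big(a\,\mathbb E\phi(Q)-\mathbb E\phi(P)\big).$$

**Proof:** Let $w=a\nu-\mu$. Then $|w|=2\max(w,0)-w$ and $\int w=a-1$. Also $\int\phi w\le\int\max(w,0)$ for every test $\phi$, with equality for $\phi=\mathbf 1[w>0]$. ∎

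To prove domination, it therefore suffices to match each test for $(M(D),M(D'))$ with a test for $(X,Y)$ whose false positive rate is no larger and whose true positive rate is no smaller.

## 3 Optimal group privacy bounds

Our one lemma is the Neyman–Pearson lemma [10] for two Gaussians. It also appears as the Gaussian shift inequality [8], as the trade-off function of the Gaussian mechanism [6], and as the basis of randomized smoothing [5].

**Lemma 3.1:** Let $Z\sim\mathcal N(0,\sigma^2I_d)$ and $X\sim\mathcal N(0,\sigma^2)$. Let $\phi$ be a test on $\mathbb R^d$, and define $t\in[-\infty,\infty]$ by $\mathbb E\phi(Z)=\Pr[X>t]$. Then for every $v\in\mathbb R^d$,
$$\mathbb E\phi(Z+v)\le\Pr[X+\|v\|>t].$$

**Proof:** Equality holds if $v=0$. It also holds if $t=\pm\infty$, because $\phi$ is then almost everywhere constant. Otherwise let $r=\|v\|$ and $W=\langle v,Z\rangle/r\sim\mathcal N(0,\sigma^2)$. The ratio of the density of $Z+v$ to that of $Z$, evaluated at $Z$, is $L(W)$, where $L(s)=e^{(rs-r^2/2)/\sigma^2}$ is increasing. Hence
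$$\big(\mathbf 1[W>t]-\phi(Z)\big)\big(L(W)-L(t)\big)\ge0,$$
since both factors are nonnegative when $W>t$ and nonpositive otherwise. Take expectations. The term containing $L(t)$ vanishes by the choice of $t$, which leaves
$$\mathbb E\phi(Z+v)=\mathbb E\big[\phi(Z)L(W)\big]\le\mathbb E\big[\mathbf 1[W>t]L(W)\big]=\Pr[W+r>t].\qquad∎$$

We can now state the main theorem of Mahloujifar et al.

**Theorem 3.1 (Main result; [9, Theorem 3.1])** *One step of DP-SGD with sampling rate $p$, clipping threshold $1$ and noise $\sigma$ is $k$-dominated by*
$$X=\mathcal N(0,\sigma^2)\quad\text{and}\quad Y=\mathcal N(B(k,p),\sigma^2),$$
*where the mean of $Y$ is drawn from the binomial distribution $B(k,p)$.*

The guarantee for a full run is the following corollary. It follows from the usual composition theorem for dominating pairs [13]. For completeness, Appendix A derives it without that theorem.

**Corollary 3.1.1:** Let $X^T$ and $Y^T$ be the $T$-fold products of $X$ and $Y$. The transcript of $T$ steps of DP-SGD is $k$-dominated by $(X^T,Y^T)$. For every $\epsilon\ge0$ it is $(\epsilon,\delta,k)$-DP with
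$$\delta=\tfrac12\Big(\max\big(\mathbf{TV}_{e^\epsilon}(X^T,Y^T),\ e^\epsilon\,\mathbf{TV}_{e^{-\epsilon}}(X^T,Y^T)\big)+1-e^\epsilon\Big).$$

**Proof of Theorem 3.1:** Fix $D\subseteq D'$ with $|D'\setminus D|\le k$. Let $U$ and $V$ be the sums of the sampled gradients from $D$ and from $D'\setminus D$, so that
$$M(D)=U+Z\quad\text{and}\quad M(D')=U+Z+V.$$
Sample $D'\setminus D$ using $k$ independent coins of bias $p$, some of which may be unused, and let $K\sim B(k,p)$ be the total number of heads. Then $\|V\|\le K$ by the triangle inequality. We take $U$, $(V,K)$, $Z$ and $X$ independent, and $Y=X+K$.

Let $\phi$ be any test on $\mathbb R^d$. For each of the finitely many values $u$ of $U$, define $t(u)$ by $\mathbb E\phi(u+Z)=\Pr[X>t(u)]$. Define a test on $\mathbb R$ by $\psi(y)=\Pr[y>t(U)]$. Averaging over $U$ gives
$$\mathbb E\phi(M(D))=\Pr[X>t(U)]=\mathbb E\psi(X).\tag{1}$$
Applying Lemma 3.1 to $\phi(u+\cdot)$ for each value $(u,v)$ of $(U,V)$, and averaging, gives
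$$\mathbb E\phi(M(D'))\le\Pr[X+\|V\|>t(U)]\le\Pr[X+K>t(U)]=\mathbb E\psi(Y).\tag{2}$$
By Proposition 2.1, $\mathbf{TV}_a(M(D),M(D'))\le\mathbf{TV}_a(X,Y)$ for every $a>0$. ∎

**Remark 1 (Tightness)** *The following example, given in [7], attains both bounds. Take $d=1$. Let the loss at model $\theta$ be $0$ on the examples of $D$, and $\theta$ on $k$ further examples. The gradients are then $0$ and $1$ respectively, and the two transcripts are distributed exactly as $X^T$ and $Y^T$. As in [9], tightness refers to releasing the whole transcript.*

**Comparison with earlier proofs.** Mahloujifar et al. [9] split the density of $X$ into pieces, one for each mixture component. The sizes of the pieces solve an equation chosen to make the triangle inequality exact on the extremal pair. This requires the notions of compatible triplets and nice systems, a lemma about mixtures, and three propositions about Gaussians, one of which is proved by differentiating error functions.

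The simplest earlier proof we know is that of Ganesh [7], together with the lemmas it imports from Choquette-Choo et al. [4]. Two of its steps are routine: a convexity argument fixes the rest of the batch, and a symmetry lemma fixes the order of the pair. The substance lies in two further steps.

1. *Dimension reduction* replaces the component means by their norms. The divergence is written as the expected positive part of a sum of exponentials minus $e^\epsilon$. The intermediate value theorem then splits $e^\epsilon$ so that, in one dimension, all summands change sign at the same point. The sum is taken apart, each term is projected, and the sum is reassembled.
2. *Monotonicity* raises these norms to their upper bounds. It applies the Neyman–Pearson lemma to the mixture, shows that the optimal sets are increasing, and uses a coupling.

Our proof has no splitting and no reassembly. It uses Neyman–Pearson only for two Gaussians, and monotonicity becomes the inclusion of events in (2). We never need to find an optimal test for either pair, because Proposition 2.1 accepts any test $\psi$.

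The closest precedent for our method is the $f$-DP analysis of subsampling for a single example [2, 6], which also averages error rates at a fixed false positive rate. Letting the threshold depend on $U$ is a form of the familiar device of revealing a mixture index (see, e.g., [12]). In addition, Appendix A.5 of [9] writes the trade-off function of the extremal pair as a binomial average, in order to compare the theorem with black-box bounds. We are not aware of an earlier proof of the group theorem itself along these lines.

## 4 Applications and Implications

The proof used the gradients only through the inequality $\|V\|\le K$. As a result, two other known bounds need almost no further work.

**Structured groups:** If the gradients in the group are pairwise orthogonal, then $\|V\|\le\sqrt K$. Using this in (2) replaces $Y$ by $\mathcal N(\sqrt{B(k,p)},\sigma^2)$, the refinement noted in [9, Section 6].

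**Simultaneous insertion and removal:** When neither dataset contains the other, both outputs remain mixtures even after the common part of the batch is fixed. The splitting arguments above assume that one side is a single Gaussian, and Schuchardt et al. [11] developed a different method for this setting. The next proposition is the hockey-stick case of their Theorem 3.8, up to a reflection of the line.

**Proposition 4.1:** Let $h$ map batches to $\mathbb R^d$, and suppose that adding one example changes $h$ by at most $1$ in norm. Let $M(D)=h(A)+Z$, with $A$ and $Z$ as in Section 2. If $|D\setminus D'|\le k_-$ and $|D'\setminus D|\le k_+$, then for all $a>0$,
$$\mathbf{TV}_a(M(D),M(D'))\le\mathbf{TV}_a\big(\mathcal N(-B(k_-,p),\sigma^2),\ \mathcal N(B(k_+,p),\sigma^2)\big).$$

**Proof:** Let $U$ be the value of $h$ on the sampled part of $D\cap D'$. Then $M(D)=U+Z+V_-$ and $M(D')=U+Z+V_+$, where $\|V_\pm\|\le K_\pm$ and the coin counts $K_\pm\sim B(k_\pm,p)$ are independent of $U$. Given $\phi$, define $t$ and $\psi$ as before. The derivation of (2) allows $V$ to depend on $U$, so
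$$\mathbb E\phi(M(D'))\le\mathbb E\psi(X+K_+).$$
The test $1-\phi(u+\cdot)$ has threshold $-t(u)$. Applying Lemma 3.1 to it, and using the symmetry of $X$, gives $\mathbb E\phi(u+Z+v)\ge\Pr[X-\|v\|>t(u)]$. Averaging yields
$$\mathbb E\phi(M(D))\ge\mathbb E\psi(X-K_-).$$
Proposition 2.1 completes the proof. ∎

## References

[1] M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang. Deep learning with differential privacy. In *CCS*, 2016.

[2] Z. Bu, J. Dong, Q. Long, and W. J. Su. Deep learning with Gaussian differential privacy. *arXiv:1911.11607*, 2019.

[3] Z. Charles, A. Ganesh, R. McKenna, H. B. McMahan, N. Mitchell, K. Pillutla, and K. Rush. Fine-tuning large language models with user-level differential privacy. *arXiv:2407.07737*, 2024.

[4] C. A. Choquette-Choo, A. Ganesh, T. Steinke, and A. Thakurta. Privacy amplification for matrix mechanisms. *arXiv:2310.15526*, 2023.

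[5] J. Cohen, E. Rosenfeld, and J. Z. Kolter. Certified adversarial robustness via randomized smoothing. In *ICML*, 2019.

[6] J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. *arXiv:1905.02383*, 2019.

[7] A. Ganesh. Tight group-level DP guarantees for DP-SGD with sampling via mixture of Gaussians mechanisms. *arXiv:2401.10294*, 2024.

[8] J. Kuelbs and W. V. Li. Some shift inequalities for Gaussian measures. In *High Dimensional Probability*. Birkhäuser, 1998.

[9] S. Mahloujifar, A. Sablayrolles, G. Cormode, and S. Jha. Optimal group privacy for DP-SGD.

[10] J. Neyman and E. S. Pearson. On the problem of the most efficient tests of statistical hypotheses. *Philosophical Transactions of the Royal Society A*, 231:289–337, 1933.

[11] J. Schuchardt, M. Stoian, A. Kosmala, and S. Günnemann. Unified mechanism-specific amplification by subsampling and group privacy amplification. *arXiv:2403.04867*, 2024.

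[12] C. Wang, B. Su, J. Ye, R. Shokri, and W. J. Su. Unified enhancement of privacy bounds for mixture mechanisms via $f$-differential privacy. In *NeurIPS*, 2023.

[13] Y. Zhu, J. Dong, and Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. In *AISTATS*, 2022.

## A Deferred proofs

### A.1 Proof of Corollary 3.1.1

**Proof:** We replace the steps one at a time, as in standard composition proofs [6, 13]. Fix $D\subseteq D'$ with $|D'\setminus D|\le k$, and let $O$ and $O'$ be the transcripts on $D$ and $D'$. Let $X_1,\dots,X_T$ and $Y_1,\dots,Y_T$ be independent copies of $X$ and $Y$, independent of the transcripts.

Let $\phi_T$ be any test on transcripts. For $j=T,\dots,1$, we turn the test $\phi_j(o_{\le j},y_{>j})$ into a test $\phi_{j-1}(o_{<j},y_{\ge j})$ as follows. Freeze $o_{<j}$ and $y_{>j}$. The outputs $o_{<j}$ determine the gradients at step $j$, and $\phi_j$ becomes a test of $o_j$ alone. Let $\psi$ be the test constructed from it in the proof of Theorem 3.1, and set $\phi_{j-1}(o_{<j},y_{\ge j})=\psi(y_j)$.

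The function $\phi_{j-1}$ is jointly measurable. Indeed, it is a finite weighted sum of indicators $\mathbf 1[y_j>t]$, one for each batch from $D$. Each threshold $t$ is a Gaussian quantile of an integral of $\phi_j$, and so is measurable in the frozen arguments by Fubini's theorem.

Relations (1) and (2) hold for every value of the frozen arguments. Integrating (1) over $(O_{<j},X_{>j})$ and (2) over $(O'_{<j},Y_{>j})$ gives
$$\mathbb E\phi_j(O_{\le j},X_{>j})=\mathbb E\phi_{j-1}(O_{<j},X_{\ge j}),\qquad
\mathbb E\phi_j(O'_{\le j},Y_{>j})\le\mathbb E\phi_{j-1}(O'_{<j},Y_{\ge j}).$$
Chaining these over $j$, we get $\mathbb E\phi_T(O)=\mathbb E\phi_0(X^T)$ and $\mathbb E\phi_T(O')\le\mathbb E\phi_0(Y^T)$. Domination follows from Proposition 2.1.

Finally, let $S$ be a set of transcripts. Apply Proposition 2.1 to $(O,O')$, first with $a=e^\epsilon$ and $\phi=1-\mathbf 1_S$, and then with $a=e^{-\epsilon}$ and $\phi=\mathbf 1_S$. This gives
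$$\Pr[O\in S]-e^\epsilon\Pr[O'\in S]\le\tfrac12\big(\mathbf{TV}_{e^\epsilon}(O,O')+1-e^\epsilon\big),$$
$$\Pr[O'\in S]-e^\epsilon\Pr[O\in S]\le\tfrac12\big(e^\epsilon\,\mathbf{TV}_{e^{-\epsilon}}(O,O')+1-e^\epsilon\big).$$
By domination, both right-hand sides are at most $\delta$. ∎
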